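# A short proof that convex knapsack problems with a common value range are solvable in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** Two integer knapsack problems are considered in which every profit function is convex and non-decreasing and runs from 0 to 1. Gurevsky, Kopelevich, Kovalev and Kovalyov showed that both are solvable in linear time, provided that the profit functions (for profit maximization) or their pseudo-inverses (for weight minimization) are computable in constant time. Their proof uses four structural theorems and fourteen sub-cases. We derive both results, under the same assumptions, from one chain of inequalities. It is obtained by shifting the profit functions and bounding all of them by a single superadditive function.

**Keywords** Knapsack problem · Convex maximization · Superadditive function · Median finding

**Mathematics Subject Classification** 90C27 · 90C10

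## 1 Introduction

Knapsack problems with convex profits are NP-hard in general, so it is useful to understand why certain classes of them are easy. Gurevsky et al. (2023) showed that a common value range of the profit functions gives such a class. This note offers a simpler proof of their result.

We write $[a,b]$ for the set of integers from $a$ to $b$. The input consists of positive integers $d_1,\dots,d_n$ and non-decreasing functions $f_j:[0,d_j]\to\mathbb R$ with $f_j(0)=0$ and $f_j(d_j)=1$. It also contains an integer $B$ with $0<B<\sum_j d_j$, or a real number $C$ with $0<C\le n$. We call $\sum_j x_j$ the *weight* and $\sum_j f_j(x_j)$ the *profit* of a vector $x$.

**Problem K1:**
$$\max_x \sum_{j\in[1,n]} f_j(x_j),\quad\text{subject to}\quad \sum_{j\in[1,n]} x_j\le B,\quad x_j\in[0,d_j],\ j\in[1,n].$$

**Problem K2:**
$$\min_x \sum_{j\in[1,n]} x_j,\quad\text{subject to}\quad \sum_{j\in[1,n]} f_j(x_j)\ge C,\quad x_j\in[0,d_j],\ j\in[1,n].$$

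A function $f$ of an integer argument is *convex* if its increments $f(t+1)-f(t)$ are non-decreasing. For $0<A\le1$, the *minimum pseudo-inverse* of $f_j$ is $f_j^{(-1)}(A)=\min\{t\in[0,d_j]\mid f_j(t)\ge A\}$. Arithmetic operations and comparisons take constant time.

The main result of Gurevsky et al. (2023, Theorems 3 and 6) concerns convex profit functions. It states that K1 is solvable in $O(n)$ time if each $f_j$ is computable in constant time, and that K2 is solvable in $O(n)$ time if each $f_j^{(-1)}$ is. For each problem, the authors first show that some optimal solution has at most one variable strictly between its bounds. They then show that the variables at their upper bounds can be taken from those with the smallest $d_j$. This leaves a two-parameter family of candidates, which they examine in nine sub-cases for K1 and five for K2. We know of no simpler published proof.

The algorithms are adapted from Gurevsky et al. (2022), a paper we know only through its description in Gurevsky et al. (2023). Without a common value range, the continuous convex knapsack problem is NP-hard (Levi et al. 2014), even for piecewise linear functions with two pieces (Goldberg et al. 2025). Recent exact algorithms for it also start from the existence of an optimal solution with at most one partially filled item (Goldberg et al. 2025; Slavík and Švígler 2026).

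Our proof does not examine the structure of optimal solutions. We shift the short items so that they all reach full profit at the same point as the split item, and take the upper envelope of the profit functions. Continued periodically, this envelope is superadditive. It therefore bounds the profit of every vector in terms of its weight alone, and an explicit vector attains the bound. The resulting formula solves K1 when it is evaluated and K2 when it is inverted.

The tools are classical. Superadditive bounds are standard in integer programming duality (Nemhauser and Wolsey 1988) and in the theory of dual-feasible functions (Clautiaux et al. 2010). Lemma 1 below is a form of the inequality of Karamata (1932) and is not new. Our shifts resemble the coefficients of the flow cover inequalities of Padberg et al. (1985). The final algorithms are those of Gurevsky et al. (2023). What we contribute is the reduction to a single function, and the proof that results from it.

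Section 2 contains this proof. Section 3 adds a short version of the NP-hardness proof of Gurevsky et al. (2023) for arbitrary non-decreasing profit functions, and Section 4 concludes. Their approximation schemes and bottleneck problems are not revisited.

## 2 Convex profit functions

Throughout this section, all $f_j$ are convex. We say that the numbering of the items is *split at* $k\in[0,n-1]$ if $d_j\le d_{k+1}$ for $j\le k$ and $d_j\ge d_{k+1}$ for $j>k$. Ties are allowed. The only external results we use are two standard selection routines, which Gurevsky et al. (2023) use as well.

- **(S1)** Given $k\in[0,n-1]$, a numbering split at $k$ can be found in $O(n)$ time (Blum et al. 1973).
- **(S2)** Given $B$ with $0<B<\sum_j d_j$, an index $k$ and a numbering split at $k$ such that $\sum_{j\le k}d_j\le B<\sum_{j\le k+1}d_j$ can be found in $O(n)$ time. This is the search for the split item of a continuous knapsack problem with unit profits (Balas and Zemel 1980; Kellerer et al. 2004, p. 44).

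### 2.1 A formula for the optimal profit

**Lemma 1** *Let $g$ be convex and non-decreasing on $[0,\lambda]$, with $g(0)=0$ and $g(\lambda)=1$. Continue it to all non-negative integers by $g(y+\lambda)=g(y)+1$. Then $g$ is non-decreasing, and $g(y)+g(z)\le g(y+z)$ for all $y,z\ge0$.*

**Proof** Monotonicity is clear. Adding $\lambda$ to $y$ or to $z$ adds 1 to both sides of the inequality, so we may assume that $y,z\in[0,\lambda]$. Put $q=\min\{y+z,\lambda\}$ and $p=y+z-q$. Both $y$ and $z$ lie in $[p,q]\subseteq[0,\lambda]$, and $y+z=p+q$. Convexity therefore gives $g(y)+g(z)\le g(p)+g(q)$. The right-hand side equals $g(p+q)$, because $p=0$ or $q=\lambda$. □

Fix a numbering split at $k$, and denote
$$\lambda=d_{k+1},\qquad D=\sum_{j\le k}d_j,\qquad s_j=\max\{0,\lambda-d_j\},\quad j\in[1,n].$$
The shifts $s_j$ sum to $k\lambda-D$. Set $f_j(t)=0$ for $t<0$, which keeps $f_j$ convex and non-decreasing, and define the envelope
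$$g(r)=\max_{j\in[1,n]}f_j(r-s_j),\qquad r\in[0,\lambda].$$
It is well defined because $\lambda-s_j\le d_j$. As a maximum of convex non-decreasing functions, it is convex and non-decreasing. Moreover, $g(0)=0$ and $g(\lambda)=f_{k+1}(\lambda)=1$.

For $u\in[1,n]$ and $t\in[0,d_u]$, let $x(u,t)$ be the vector with $x_u=t$, with $x_j=d_j$ for the first $k$ indices $j\ne u$, and with zeros elsewhere. These $k$ values $d_j$ sum to $D+\lambda-d_u$ if $u\le k$, and to $D$ if $u>k$. Hence
$$x(u,t)\ \text{ has weight }\ D+s_u+t\ \text{ and profit }\ k+f_u(t).\tag{1}$$

Let $F(b)$ denote the largest profit of a vector $x$ with $x_j\in[0,d_j]$, $j\in[1,n]$, and weight at most $b$.

**Theorem 1** *If the functions $f_j$ are convex and the numbering is split at $k$, then*
$$F(D+r)=k+g(r)\qquad\text{for all } r\in[0,\lambda].$$

**Proof** Continue $g$ as in Lemma 1. Then $f_j(x_j)\le g(x_j+s_j)$ for every $x_j\in[0,d_j]$. This is the definition of $g$ if $x_j+s_j\le\lambda$, and otherwise the right-hand side is at least 1. By Lemma 1, every $x$ of weight at most $D+r$ satisfies
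$$\sum_j f_j(x_j)\ \le\ \sum_j g(x_j+s_j)\ \le\ g\Big(\sum_j x_j+k\lambda-D\Big)\ \le\ g(k\lambda+r)\ =\ k+g(r).\tag{2}$$

Conversely, choose $u$ with $f_u(r-s_u)=g(r)$ and $s_u\le r$. This is possible because the indices with $s_j>r$ contribute 0 to the maximum, while $s_{k+1}=0$. By (1), the vector $x(u,r-s_u)$ has weight $D+r$ and profit $k+g(r)$. □

### 2.2 Problem K1

**Theorem 2** *If every $f_j$ is convex and computable in constant time, then K1 can be solved in $O(n)$ time.*

**Proof** Apply (S2), so that $r=B-D$ belongs to $[0,\lambda]$. Among the indices with $s_u\le r$, find one that maximizes $f_u(r-s_u)$. This takes $O(n)$ time, and $x(u,r-s_u)$ is optimal by (1) and Theorem 1. □

As an illustration, take $d=(4,5)$ and $B=8$, with $f_1(t)=t/4$ and $f_2(t)=0$ for $t\le4$. Then $k=1$, $\lambda=5$, $r=4$ and $s=(1,0)$, so $g(4)=\max\{f_1(3),f_2(4)\}=3/4$. The optimal vector is $(3,5)$, with profit $7/4$. Filling the shorter item first would give profit 1.

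### 2.3 Problem K2

**Theorem 3** *If every $f_j$ is convex and every $f_j^{(-1)}$ is computable in constant time, then K2 can be solved in $O(n)$ time.*

**Proof** Apply (S1) with $k=\lceil C\rceil-1$, and put $A=C-k$, so that $0<A\le1$. The optimal value of K2 is the least $b$ with $F(b)\ge C$. The function $F$ is non-decreasing, and Theorem 1 gives
$$F(D)=k<C\le k+1=F(D+\lambda).$$
By the same theorem, the optimal value is therefore $D+r$, where $r$ is the least number in $[0,\lambda]$ with $g(r)\ge A$. By the definition of $g$,
$$r=\min_{j\in[1,n]}\big\{s_j+f_j^{(-1)}(A)\big\}.$$
A minimizing index $u$ is found in $O(n)$ time. By (1), the vector $x\big(u,f_u^{(-1)}(A)\big)$ has weight $D+r$ and profit at least $C$, so it is optimal. □

## 3 Arbitrary non-decreasing profit functions

Unless P = NP, convexity cannot be dropped. This is Theorem 7 of Gurevsky et al. (2023). We use their reduction, with different constants that shorten the verification.

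**Theorem 4** *For non-decreasing profit functions computable in polynomial time, it is NP-complete to decide whether some vector $x$ with $x_j\in[0,d_j]$ has weight at most $B$ and profit at least $C$. This holds even for $C=1$. Hence K1 and K2 are NP-hard.*

**Proof** Membership in NP is clear. The NP-complete problem Partition (Garey and Johnson 1979) asks whether positive integers $h_1,\dots,h_n$ with sum $2H$ contain a subset with sum $H$. We may assume that $h_j\le H$ for all $j$, since otherwise the answer is negative. Put $B=H$, $C=1$ and $d_j=H+1$. Let $f_j(t)$ equal $0$ for $t<h_j$, equal $h_j/H$ for $h_j\le t\le H$, and equal $1$ for $t=H+1$.

For $t\in[0,H]$ we have $f_j(t)\le t/H$, with equality exactly when $t\in\{0,h_j\}$. Thus a vector of weight at most $H$ has profit at least 1 if and only if its weight is $H$ and $x_j\in\{0,h_j\}$ for all $j$. Such vectors correspond to the solutions of Partition. □

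## 4 Conclusions and suggestions for future research

For convex non-decreasing profit functions running from 0 to 1, the chain (2) and the vectors (1) give:

- the formula $F(D+r)=k+g(r)$ for the optimal profit;
- an $O(n)$ time algorithm for K1, if the functions $f_j$ are computable in constant time;
- an $O(n)$ time algorithm for K2, if the functions $f_j^{(-1)}$ are computable in constant time.

The existence of an optimal solution with at most one partially filled item, which is the first step of the earlier proof, appears here only as a by-product. It would be interesting to know whether a similar envelope also simplifies the more general controllable risk problems of Gurevsky et al. (2022).
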